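\documentclass[letterpaper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Active Learning of Euclidean Metrics from Arbitrarily Noisy Labels\\
with Nearly Optimal Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many learning tasks ask for an embedding of $n$ objects in $\R^d$ whose distances agree with pairwise labels. Multidimensional scaling and metric learning are of this form. So is clustering with side information, where the embedding is confined to the vertices of a simplex.

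Labels are costly and unreliable, so one would like to buy few of them and still compete with the best fit to all of them. Ailon and Begleiter showed how to do this for clustering, and asked which pairs should be queried in metric learning.

We answer this question for the least squares loss and arbitrary bounded labels. A polynomial time algorithm makes $\tilde O(nd/\eps^2)$ adaptive queries and outputs a substitute label matrix. This matrix preserves the cost of \emph{every} $d$-dimensional embedding up to a common offset, a factor $1\pm\eps$, and an additive error on which the query cost depends polylogarithmically. The same queries therefore support a $(1+\eps)$-approximation over any class of such embeddings. The bound is optimal up to logarithmic factors: multidimensional scaling needs $\Omega(nd/\eps^2)$ queries in every dimension $d$, and $\Omega(n^2)$ queries if they are not adaptive.
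\end{abstract}

\section{Introduction}

A common way to make sense of a collection of objects is to place them in a low dimensional Euclidean space, so that distances reflect judged or measured dissimilarities. If the placement is free, this is multidimensional scaling \citep{Kruskal}. If it must be a function of given features, it is metric learning. If every object must sit at one of $k$ equidistant locations, it is clustering with ``same'' and ``different'' labels.

Such an embedding has at most $nd$ parameters, whereas there are $\binom n2$ labels, each of which may require a human judgment. The labels need not come from any embedding, and need not even obey the triangle inequality. The natural goal is then to fit them within a factor $1+\eps$ of the best embedding, while seeing as few as possible.

It is not evident that any saving is possible. Squared distances in $\R^d$ form a matrix of rank at most $d+2$, but low rank alone does not help: finding the only nonzero entry of a rank one matrix takes $\Omega(n^2)$ queries. We show that Euclidean geometry prevents an embedding from hiding its information in this way.

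\subsection{Previous Related Work}

Our starting point is the work of \citet{AB}. They apply the smooth relative regret approximations (SRRA) of \citet{ABE} to correlation clustering with $k$ clusters. Their algorithm favors pairs that touch small clusters of the current solution. Each iteration makes $O(nk^3\eps^{-4}\log n)$ queries and solves a hard minimization problem. \citet{AK} combine sublinear query cost with a polynomial running time for fixed $k$ and $\eps$, and \citet{GHP} prove an $\Omega(n/\eps^2)$ lower bound for additive error $\eps n^2$. Ailon and Begleiter close with two problems: to combine the labels with geometric information, and to choose the pairs in metric learning.

Relative error guarantees under arbitrary noise are known for active linear regression \citep{CP}, but distance matrices of dimension $d$ do not form a linear space. Results on completing low rank matrices and distance matrices assume incoherence \citep{CR,TL}, incoherence on one side \citep{KS}, or sampling according to the leverage scores of the unknown matrix \citep{CBSW}. Generalization bounds need no such assumption, but their error is additive \citep{SS}.

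Another line of work computes low rank approximations from a sublinear number of entries when the \emph{input} is positive semidefinite or is a distance matrix \citep{MW,IVWW,BCW}. The last of these papers also treats corrupted inputs, with an additive error proportional to the squared norm of the matrix. In our setting only the \emph{hypothesis} is structured.

With all labels given, least squares embedding is NP-hard already on the line \citep{CD}. \citet{ABH} give an additive approximation scheme for it. \citet{BDMN} and \citet{Fan} give multiplicative schemes for a different objective, the number of violated distances. These works concern running time, whereas we study query cost.

\subsection{Our Contribution}

We determine the query complexity of least squares Euclidean embedding, up to logarithmic factors, in all three parameters: it is $\tilde\Theta(nd/\eps^2)$. We know of no earlier subquadratic bound with relative error for arbitrary labels.

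The upper bound (Theorem~\ref{thm:main}) produces, in polynomial time, one substitute label matrix that is valid for all embeddings in $\R^d$ at once. Constraints, features and unsupervised objectives can be chosen after querying ends. This addresses both problems of \citet{AB}, and gives $\tilde O(nk/\eps^2)$ queries for their clustering problem as a special case. We do not give an efficient algorithm for the final optimization over $\R^d$. If the output may be an arbitrary pseudometric, however, the whole procedure takes polynomial time.

The proof rests on one observation. Subtract the squared distances of any embedding from those of a $d$-dimensional one. The difference has zero diagonal and at most $d+1$ negative eigenvalues. As a result its nuclear norm is small, and its entries can be large only in places that the first embedding predicts. We carry both properties over to unsquared distances by separating the length scales. The second property lets us ignore outlying labels, and the first lets us estimate the effect of the others spectrally.

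Section~\ref{sec:notation} defines the problem and states the results. Section~\ref{sec:method} adapts the SRRA iteration to our setting, and Section~\ref{sec:srra} builds the estimator it needs. Section~\ref{sec:lower} proves the lower bounds.

\section{Notation and Definitions}\label{sec:notation}

Let $V$ be a set of $n\ge2$ points. The labels form a symmetric matrix $D\in[0,1]^{V\times V}$ with zero diagonal, fixed in advance and otherwise arbitrary. A query reveals one entry.

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the corresponding inner product. The operator and nuclear norms are $\|\cdot\|_\op$ and $\|\cdot\|_*$. Row $u$ of $M$ is $M_u$, and $\circ$ is the entrywise product. Logarithms are binary unless written $\ln$.

An \emph{embedding} $Y$ assigns to each $u\in V$ a point $y_u$ of a Euclidean space. We put $D^Y_{uv}=\|y_u-y_v\|$. Let $\XX_d$ be the set of embeddings in $\R^d$, and define
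\[
\cost(Y)=\|D^Y-D\|^2,\qquad \OPT=\min_{Y\in\XX_d}\cost(Y).
\]
Throughout, $1\le d\le n$, $\eps,\gamma\in(0,1/2]$ and $L=\log(n/\gamma)$. In running time statements we count an eigendecomposition, or the solution of a semidefinite program of polynomial size, as a polynomial time operation. The query bounds do not depend on this convention.

\begin{thm}\label{thm:main}
There is a randomized algorithm that runs in time polynomial in $n$ and $L$, makes $O(ndL^{12}/\eps^2)$ queries, and outputs a nonnegative matrix $\tilde D$ and a pseudometric $\hat D$. With probability at least $1-n^{-3}$ the following hold.
\begin{enumerate}
\item[(a)] There is a number $c\ge0$ such that, simultaneously for all $Y\in\XX_d$,
\[
\bigl|\,\|D^Y-\tilde D\|^2+c-\cost(Y)\bigr|\le\eps\cost(Y)+\gamma .
\]
\item[(b)] $\|\hat D-D\|^2\le(1+\eps)\OPT+\gamma$.
\end{enumerate}
The same is true if $D^Y_{uv}$ is redefined as $\|y_u-y_v\|^2$, with $\hat D$ now a matrix of squared Euclidean distances in unrestricted dimension.
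\end{thm}

The form of (a), with its offset $c$, follows the cost preserving sketches of \citet{CEMMP}. The algorithm does not learn $c$, and does not need to.

\begin{cor}\label{cor:class}
Assume (a). Let $\Phi:\XX_d\to[0,\infty]$ be any function, let $\alpha\ge1$, and let $\hat Y$ minimize $\Phi(Y)+\|D^Y-\tilde D\|^2$ over $\XX_d$ within a factor $\alpha$. Then for every $Y\in\XX_d$,
\[
\Phi(\hat Y)+\cost(\hat Y)\le\alpha(1+4\eps)\bigl(\Phi(Y)+\cost(Y)\bigr)+4\alpha\gamma .
\]
\end{cor}
\begin{proof}
Let $f=\Phi+\cost$. Adding $c\ge0$ to an objective preserves $\alpha$-approximation. Hence (a) gives $(1-\eps)f(\hat Y)-\gamma\le\alpha((1+\eps)f(Y)+\gamma)$, and the claim follows from $\eps\le1/2$.
\end{proof}

Infinite values of $\Phi$ express constraints, such as $y_u$ being a linear image of a feature vector of $u$. Finite values express unsupervised objectives, such as $k$-means. For correlation clustering, label edges $0$ and nonedges $1$, and confine $Y$ to the vertices of a regular simplex of side $1$ in $\R^{k-1}$. Then $\cost$ is twice the number of disagreements. Since it is an integer, taking $\gamma=\eps/4$ gives a purely multiplicative guarantee.

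\begin{thm}\label{thm:lower}
Suppose that on every input an algorithm outputs, with probability at least $2/3$, an embedding $\hat Y\in\XX_d$ with $\cost(\hat Y)\le(1+\eps)\OPT+1/4$.
\begin{enumerate}
\item[(a)] There are absolute constants $\eps_0,C_0>0$ such that if $\eps\le\eps_0$ and $n\ge C_0d/\eps^4$, then the algorithm makes $\Omega(nd/\eps^2)$ queries in the worst case.
\item[(b)] If the algorithm is not adaptive, it makes at least $\binom n2/3$ queries in the worst case.
\end{enumerate}
\end{thm}

Besides the scalar Chernoff and Bernstein bounds, we use three standard facts.
\begin{enumerate}
\item[(F1)] \citep{Schoenberg} Let $y_u$ and $o$ be points of a Euclidean space, and let $s_u=\|y_u-o\|$. The matrix with entries $(s_u+s_v-\|y_u-y_v\|)/2$ is positive semidefinite (PSD). So is the matrix with entries $e^{-\lambda\|y_u-y_v\|}$, for every $\lambda\ge0$.
\item[(F2)] Entrywise products of PSD matrices are PSD. Passing to a submatrix does not increase the nuclear norm. If $P$ is PSD, then $\|P\circ M\|_*\le(\max_uP_{uu})\|M\|_*$ and $\|P_{A\times B}\|_*^2\le\tr(P_{A\times A})\tr(P_{B\times B})$.
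\item[(F3)] \citep{Tropp} Let $Z_i$ be independent symmetric $m\times m$ matrices of mean zero, with $\|Z_i\|_\op\le R$ and $\|\sum_i\Ex Z_i^2\|_\op\le v$. Then $\Pr[\|\sum_iZ_i\|_\op\ge\tau]\le2m\exp(-\tau^2/(2v+2R\tau/3))$.
\end{enumerate}

\section{The SRRA Method for the Squared Loss}\label{sec:method}

The method of \citet{ABE} maintains a \emph{pivot} $X$. It estimates the relative regret $\cost(Y)-\cost(X)$ of all competitors $Y$, with an error that shrinks as $Y$ approaches $X$, and then moves the pivot to the apparent best one. In our case, put
\[
E=D-D^X,\qquad \Delta=D^Y-D^X .
\]
The relative regret is $\|\Delta\|^2-2\langle\Delta,E\rangle$. Only the inner product involves labels, so we seek a matrix $F$ that can replace $E$ in it.

We depart from the original method by letting the pivot have \emph{any} dimension. This makes each step a convex program. Let $\delta=\gamma/(4n)$, and call $X$ \emph{admissible} if $\delta\le D^X_{uv}\le8n$ for all $u\ne v$. The following is proved in Section~\ref{sec:srra}. Here $M$ and $F$ denote symmetric matrices with zero diagonal.

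\begin{thm}\label{thm:srra}
For every admissible $X$ there is a function $\Gamma(M)\ge0$, whose square is the value of an explicit semidefinite minimization problem of polynomial size in which $M$ enters linearly, with two properties.
\begin{enumerate}
\item[(i)] $\Gamma(D^Y-D^X)\le\|D^Y-D^X\|$ for all $Y\in\XX_d$.
\item[(ii)] Given $\eta\in(0,1)$, one can compute a matrix $F$ in polynomial time with $O(ndL^{11}/\eta^2)$ queries. With probability at least $1-2^{-10L}$ it satisfies $D^X+F\ge0$ entrywise, $\|F\|\le\|E\|$, and
\[
|\langle M,F-E\rangle|\le\eta\,\Gamma(M)\,\|E\|\qquad\text{for all }M .
\]
\end{enumerate}
\end{thm}

We call such an $F$ an \emph{$\eta$-estimator} at $X$. The algorithm appears in Figure~\ref{fig:alg}. It computes at most $L+3$ estimators, which gives the query bound and the success probability of Theorem~\ref{thm:main}. We assume from now on that all of them succeed.

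\begin{figure}[ht]
\fbox{\parbox{0.96\linewidth}{
\begin{itemize}
\item Let $X_0$ place $V$ at the vertices of a regular simplex of side $\delta$.
\item For $i=0,1,\dots,\lceil L\rceil$:
\begin{itemize}
\item Compute a $\frac1{32}$-estimator $F_i$ at $X_i$.
\item Find $X'$, of any dimension, minimizing $\|D^{X'}-(D^{X_i}+F_i)\|$.
\item Form $X_{i+1}$ by concatenating the coordinates of $X'$ and $X_0$.
\end{itemize}
\item Let $X$ be the last pivot and $\eta=\eps/200$. Compute an $\eta$-estimator $F$ at $X$.
\item Find $\hat M$ minimizing $\|M-F\|^2+\eta\Gamma(M)^2$ subject to $D^X+M$ being a pseudometric.
\item Output $\tilde D=D^X+F$ and $\hat D=D^X+\hat M$.
\end{itemize}}}
\caption{The algorithm of Theorem~\ref{thm:main}.}\label{fig:alg}
\end{figure}

Finding $X'$ is a semidefinite program \citep[see][]{BFN}. Indeed, a squared distance $s$ is linear in the Gram matrix, and $(\sqrt s-b)^2=s-2b\sqrt s+b^2$ is convex in $s$ when $b\ge0$.

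For an estimator $F$, set $c=\|E\|^2-\|F\|^2\ge0$. Expanding the squares gives
\begin{equation}\label{eq:identity}
\|M-F\|^2+c-\|M-E\|^2=2\langle M,E-F\rangle .
\end{equation}
Let $Y^*\in\XX_d$ be optimal and put $a=\sqrt{\OPT}\le n$.

\begin{lem}\label{lem:converge}
All pivots are admissible, and the last one satisfies $\|D-D^X\|\le6a+\gamma$.
\end{lem}
\begin{proof}
Let $e_i=\|D-D^{X_i}\|$. We show by induction that $X_i$ is admissible and
$e_i\le6a+2^{-i}n+\gamma/2$. This holds for $i=0$.

Put $\Delta^*=D^{Y^*}-D^{X_i}$, so that $\|\Delta^*\|\le a+e_i$. By \eqref{eq:identity} and Theorem~\ref{thm:srra},
\[
\|\Delta^*-F_i\|^2\le a^2+\tfrac1{16}(a+e_i)e_i\le(a+e_i/4)^2 .
\]
Thus $D^{Y^*}$ is within $a+e_i/4$ of $D^{X_i}+F_i$, and by optimality so is $D^{X'}$. The triangle inequality gives $\|D^{X'}-D\|\le3a+e_i/2$. Concatenation changes each distance by at most $\delta$, so $e_{i+1}\le3a+e_i/2+\gamma/4$. This proves the bound on $e_{i+1}$. Distances in $X_{i+1}$ are at least $\delta$ and at most $1+e_{i+1}\le8n$. Finally, $2^{-i}n\le\gamma/2$ for $i=\lceil L\rceil+1$.
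\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Y\in\XX_d$ and $b=\sqrt{\cost(Y)}\ge a$. At the last pivot, $\|E\|$ and $\|\Delta\|$ are both at most $7b+\gamma$. By \eqref{eq:identity} with $M=\Delta$, the error in (a) is at most
\[
2\eta(7b+\gamma)^2\le100\eta(b^2+\gamma^2)\le\eps b^2+\gamma .
\]
For (b), let $\Delta^*=D^{Y^*}-D^X$. We use \eqref{eq:identity}, then the optimality of $\hat M$, and then \eqref{eq:identity} again:
\begin{align*}
\|\hat D-D\|^2=\|\hat M-E\|^2
&\le\|\hat M-F\|^2+c+\eta\Gamma(\hat M)^2+\eta\|E\|^2\\
&\le\|\Delta^*-F\|^2+c+\eta\|\Delta^*\|^2+\eta\|E\|^2\\
&\le\OPT+\eta(\|\Delta^*\|+\|E\|)^2 .
\end{align*}
The last term is at most $\eta(13a+2\gamma)^2\le173\eta(a^2+\gamma^2)\le\eps\OPT+\gamma$. Squared distances are treated at the end of the next section.
\end{proof}

\section{Smooth Regret Approximation for Euclidean Embeddings}\label{sec:srra}

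Fix an admissible pivot $X$ and write $t_{uv}=D^X_{uv}$. Diameters and closed balls $B(u,r)\subseteq V$ refer to these distances. We first describe the sampling scheme and then analyze it.

\paragraph{Blocks.}
Let $r_j=8n\,2^{1-j}$ for $j=1,\dots,J$, where $J=O(L)$ is the first index with $r_J\le\delta$. Every pair $u\neq v$ has a \emph{scale} $j$, defined by $r_j/2<t_{uv}\le r_j$. For each $j$ we build a family $\QQ_j$ of subsets of $V$, called blocks, such that:
\begin{itemize}
\item every $u$ has a designated \emph{home} block in $\QQ_j$ that contains $B(u,r_j)$;
\item every block has diameter at most $\rho_j=(4\log n+2)r_j$;
\item every point lies in at most $\log n+1$ blocks.
\end{itemize}
This is a sparse cover in the sense of \citet{AP}, and we recall a construction. Write $r=r_j$ and proceed in rounds. A round starts with the set $A$ of points that have no home. While $A\neq\emptyset$, pick $w\in A$ and the least $i\ge0$ with
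$|A\cap B(w,2r(i+1))|\le2|A\cap B(w,2ri)|$. Necessarily $i\le\log n$. Give the points of $A\cap B(w,2ri)$ the union of their $r$-balls as a home, and delete $B(w,2r(i+1))$ from $A$. The blocks of one round are disjoint, and a round gives a home to at least half of the points that lacked one. The three properties follow.

Let $\QQ$ be the disjoint union of the $\QQ_j$. Every point lies in at most $K=J(\log n+1)=O(L^2)$ of its blocks.

\paragraph{Weights.}
For a block $Q$, view the restriction of $X$ to $Q$ as a matrix with rows $x_u$. Among orthogonal projections $H$ of $\R^Q$ with rank at most $d+1$ and $H\one=\one$, take one minimizing $\sigma=\|(I-H)X\|^2$. This is principal component analysis. Let $\bar x_u$ be the rows of $\bar X=(I-H)X$, and set
\[
\ell^Q_u=H_{uu}+(d+1)\|\bar x_u\|^2/\sigma ,
\]
omitting the second term if $\sigma=0$. Then $\ell^Q_u\ge1/|Q|$ and $\sum_u\ell^Q_u\le2(d+1)$.

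These weights are the familiar sum of a leverage score and a normalized residual. If $X$ encodes a partition of $Q$ into $d+1$ nonempty clusters, then $\ell_u^Q$ is the reciprocal of the size of the cluster of $u$. This is the bias used by \citet{AB}.

For each $u$ define a distribution $\pi_u$ on $V$ by
\[
\pi_{uv}=\frac1{Z_u}\sum_{Q\in\QQ:\ u,v\in Q}\ell^Q_v ,\qquad\text{where } Z_u\le2(d+1)K\text{ is the normalizing factor.}
\]
All $\pi_{uv}$ are positive, because the home of $u$ in $\QQ_1$ is $V$.

\paragraph{Sampling.}
Let $2\le q\le n$ be an integer, to be set below. Let $h=\lceil CL\rceil$ for a large constant $C$. We query in three stages.
\begin{enumerate}
\item For each $u$, draw $qh$ independent points $v$ from $\pi_u$, and let $\theta_u$ be the $h$-th largest observed value of $E_{uv}^2/\pi_{uv}$. Put $W_{uv}=\theta_u\pi_{uv}+\theta_v\pi_{vu}$. Call a pair \emph{heavy} if $E_{uv}^2>W_{uv}$, and let $E'$ be $E$ with its heavy entries set to zero. One query reveals any given entry of $E'$.
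\item Put $W_u=\sum_vW_{uv}$ and $\mu_{uv}=W_{uv}/W_u$, with $\mu_u$ uniform if $W_u=0$. For each $u$, let $\hat e_u$ be the average of $(E'_{uv})^2/\mu_{uv}$ over $qh$ independent draws $v$ from $\mu_u$. Set $e_u=2\hat e_u+2W_u/q$.
\item For each block $Q$, put $e(Q)=\sum_{u\in Q}e_u$ and $\tau_Q=\sqrt{e(Q)/q}$. Query each unordered pair in $Q$ independently with probability
\[
p_{uv}=\min\Bigl\{1,\ qh\Bigl(\frac{e_u+e_v}{e(Q)}+\mu_{uv}+\mu_{vu}\Bigr)\Bigr\}.
\]
Let $\hat E^Q$ equal $E'_{uv}/p_{uv}$ on the selected pairs and zero elsewhere. If $e(Q)=0$, make no queries and let $\hat E^Q=0$.
\end{enumerate}
Our estimator $F$ is the symmetric zero-diagonal matrix of least Frobenius norm subject to
\begin{equation}\label{eq:program}
D^X+F\ge0\ \text{ entrywise},\qquad \|F_{Q\times Q}-\hat E^Q\|_\op\le\tau_Q\quad\text{for all }Q\in\QQ .
\end{equation}
The procedure reports failure if \eqref{eq:program} is infeasible, or if stage 3 selects more than $4qhKn$ pairs. It therefore makes $O(nqL^3)$ queries.

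The error of $F$ in direction $M$ will be governed by the quantity
\[
G(M)=\min\Bigl\{\sum_u\alpha_u+\sum_{Q\in\QQ}\|M^Q\|_*^2+n\|M^0\|^2\Bigr\}.
\]
The minimum is over numbers $\alpha_u\ge0$ and matrices $M^0,M^Q$, not necessarily symmetric, such that $M^Q$ is supported on $Q\times Q$ and
\begin{equation}\label{eq:witness}
M_{uv}^2\le\alpha_u\pi_{uv}+\alpha_v\pi_{vu}\ \text{ for all }u,v,\qquad M=M^0+\sum_{Q\in\QQ}M^Q .
\end{equation}
This is a semidefinite program, jointly in $M$ and the auxiliary variables.

\begin{lem}\label{lem:sampling}
With probability at least $1-2^{-10L}$ the procedure does not fail, $\|F\|\le\|E\|$, and for all $M$,
\[
|\langle M,F-E\rangle|\le O(L)\sqrt{G(M)/q}\;\|E\| .
\]
\end{lem}
\begin{proof}
We use $O(nK)$ events, each of which fails with probability at most $2ne^{-\Omega(h)}$. For large $C$, a union bound gives the stated probability.

\emph{Stage 1.} Under $\pi_u$, the ratio $E_{uv}^2/\pi_{uv}$ has mean $\|E_u\|^2$. It exceeds $2q\|E_u\|^2$ with probability at most $1/(2q)$, so by the Chernoff bound fewer than $h$ draws do. Let $\theta$ be the largest number such that the ratio is at least $\theta$ with probability at least $2/q$. By the Chernoff bound at least $h$ draws reach $\theta$, so $\theta_u\ge\theta$. A heavy pair has ratio greater than $\theta_u$. Hence
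\begin{equation}\label{eq:stage1}
\pi_u\{v:(u,v)\text{ is heavy}\}\le2/q,\qquad \sum_uW_u=2\sum_u\theta_u\le4q\|E\|^2 .
\end{equation}

\emph{Stage 2.} The averaged variables lie in $[0,W_u]$ and have mean $\|E'_u\|^2$. Bernstein's inequality gives $|\hat e_u-\|E'_u\|^2|\le\|E'_u\|^2/2+W_u/q$. Also $(E'_{uv})^2\le W_u\mu_{uv}$ and $W_u\le qe_u$. Therefore
\begin{equation}\label{eq:stage2}
\|E'_u\|^2\le e_u,\qquad (E'_{uv})^2\le qe_u\mu_{uv},\qquad \sum_ue_u\le20\|E\|^2 .
\end{equation}

\emph{Stage 3.} A block $Q$ selects at most $2qh|Q|$ pairs in expectation, so the Chernoff bound shows that the budget is respected. If $e(Q)=0$ then $E'_{Q\times Q}=0=\hat E^Q$. Otherwise $\hat E^Q-E'_{Q\times Q}$ is a sum of independent symmetric matrices of mean zero, one for each pair with $E'_{uv}\neq0$ and $p_{uv}<1$. For such a pair, $p_{uv}\ge2qh\sqrt{e_u\mu_{uv}/e(Q)}$. By \eqref{eq:stage2}, its summand has operator norm at most
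\[
|E'_{uv}|/p_{uv}\le\tau_Q/(2h).
\]
The sum of the expected squares of the summands is diagonal. Since $p_{uv}\ge qhe_u/e(Q)$, its entry at $u$ is at most $e(Q)/(qh)=\tau_Q^2/h$, again by \eqref{eq:stage2}. Now (F3) gives $\|\hat E^Q-E'_{Q\times Q}\|_\op\le\tau_Q$.

Every entry of $D^X+E'$ is an entry of $D$ or of $D^X$. So $E'$ is feasible for \eqref{eq:program}. It follows that $\|F\|\le\|E'\|\le\|E\|$ and $\|(F-E')_{Q\times Q}\|_\op\le2\tau_Q$. Moreover, $\sum_Q\tau_Q^2\le20K\|E\|^2/q$.

Take any $M$ and an optimal solution of \eqref{eq:witness}. By \eqref{eq:stage1}, the sum of $M_{uv}^2$ over heavy pairs is at most $(4/q)\sum_u\alpha_u$. By Cauchy--Schwarz,
\begin{align*}
|\langle M,E-E'\rangle|&\le2\sqrt{G(M)/q}\;\|E\|,\\
|\langle M,F-E'\rangle|&\le2\|M^0\|\|E\|+\sum_Q2\tau_Q\|M^Q\|_*
\le\Bigl(\frac2{\sqrt n}+2\sqrt{\frac{20K}q}\Bigr)\sqrt{G(M)}\;\|E\| .
\end{align*}
Since $q\le n$ and $K=O(L^2)$, the lemma follows.
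\end{proof}

It remains to show that $G(D^Y-D^X)$ is small for every $Y\in\XX_d$. This involves neither labels nor randomness. We start with squared distances in a single block.

\begin{lem}\label{lem:block}
Let $Q$ be a block, let $\ell=\ell^Q$, and let $Y$ embed $Q$ in $\R^d$. For $u,v\in Q$ put $N_{uv}=\|y_u-y_v\|^2-t_{uv}^2$. Then
\begin{enumerate}
\item[(a)] $\|N\|_*\le2\sqrt{d+1}\,\|N\|$;
\item[(b)] there are $\alpha'_u\ge0$ with $\sum_u\alpha'_u\le72\|N\|^2$ and $N_{uv}^2\le\alpha'_u\ell_v+\alpha'_v\ell_u$ for all $u,v\in Q$.
\end{enumerate}
\end{lem}
\begin{proof}
With $w_u=\|y_u\|^2-\|x_u\|^2$ we have
\begin{equation}\label{eq:gram}
N=w\one^\top+\one w^\top+2XX^\top-2YY^\top .
\end{equation}
Let $P$ be the orthogonal projection onto the span of $\one$ and the columns of $Y$. Then $(I-P)N(I-P)=2(I-P)XX^\top(I-P)$ is PSD, so $N$ has at most $d+1$ negative eigenvalues. Their absolute values sum to at most $\sqrt{d+1}\,\|N\|$. Since $\tr N=0$, the positive eigenvalues have the same sum. This proves (a). By the choice of $H$, it also gives
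\[
2\sigma\le2\|(I-P)X\|^2=\tr\bigl((I-P)N\bigr)\le\sqrt{d+1}\,\|N\| .
\]

Let $\bar Y=(I-H)Y$ and $R=(I-H/2)N$, so that $\|R\|\le\|N\|$. We have $N-(I-H)N(I-H)=RH+HR^\top$. Together with \eqref{eq:gram}, this yields
\begin{equation}\label{eq:split}
N=RH+HR^\top+2\bar X\bar X^\top-2\bar Y\bar Y^\top .
\end{equation}
Put $b_u=\|R_u\|+\sigma\sqrt{\ell_u}/(d+1)$. The bounds on $\sigma$ and $\sum_u\ell_u$ give $\|b\|\le2\|N\|$. Column $v$ of $H$ has norm $\sqrt{H_{vv}}$, so
\[
|(RH)_{uv}|\le\|R_u\|\sqrt{\ell_v}\le b_u\sqrt{\ell_v}.
\]
The diagonal of $N$ vanishes, so \eqref{eq:split} gives $\|\bar y_u\|^2=(RH)_{uu}+\|\bar x_u\|^2$. As $\|\bar x_u\|^2\le\sigma\ell_u/(d+1)$, both $\|\bar x_u\|^2$ and $\|\bar y_u\|^2$ are at most $b_u\sqrt{\ell_u}$.

By the inequality of arithmetic and geometric means, $2|\langle\bar x_u,\bar x_v\rangle|$ and $2|\langle\bar y_u,\bar y_v\rangle|$ are each at most $b_u\sqrt{\ell_v}+b_v\sqrt{\ell_u}$. Thus $|N_{uv}|\le3(b_u\sqrt{\ell_v}+b_v\sqrt{\ell_u})$, and (b) holds with $\alpha'_u=18b_u^2$.
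\end{proof}

Passing to unsquared distances means dividing $N_{uv}$ by $D^Y_{uv}+t_{uv}$. This divisor varies from pair to pair, and the blocks let us handle one scale of it at a time.

\begin{lem}\label{lem:structure}
There is a number $\kappa=O(dL^6)$ such that $G(\Delta)\le\kappa\|\Delta\|^2$ for every $Y\in\XX_d$, where $\Delta=D^Y-D^X$.
\end{lem}
\begin{proof}
\emph{Step 1: outliers in a block.} Fix $Q\in\QQ_j$ and write $m=|Q|$, $\rho=\rho_j$, $\ell=\ell^Q$. Let $b_u$ be the norm of row $u$ of $\Delta_{Q\times Q}$, and let $\beta=\beta_Q=\|\Delta_{Q\times Q}\|$. Note that
\begin{equation}\label{eq:overlap}
\sum_{Q\in\QQ}\beta_Q^2\le K\|\Delta\|^2 .
\end{equation}
Let $o$ be the centroid of $Y$ on $Q$, and $s_u=\|y_u-o\|$. Then
\begin{equation}\label{eq:radius}
s_u\le\frac1m\sum_{v\in Q}\|y_u-y_v\|\le\rho+b_u/\sqrt m .
\end{equation}
Call $u$ an \emph{outlier} if $b_u>\rho\sqrt m$, and an \emph{inlier} otherwise. The set $U$ of outliers satisfies $|U|m\rho^2\le\beta^2$. Inliers have $s_u\le2\rho$, and outliers have $s_u\le2b_u/\sqrt m$.

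Move all outliers to $o$, and let $N$ be the matrix of Lemma~\ref{lem:block} for the resulting embedding. On pairs of inliers, $N_{uv}=\Delta_{uv}(D^Y_{uv}+t_{uv})$, so $|N_{uv}|\le5\rho|\Delta_{uv}|$. On the at most $2|U|m$ other pairs, $|N_{uv}|\le4\rho^2$. Hence
\begin{equation}\label{eq:N}
\|N\|^2\le25\rho^2\beta^2+32\rho^2\beta^2\le(8\rho\beta)^2 .
\end{equation}

Write $\Delta_{Q\times Q}=\Delta^{\rm in}+\Delta^{\rm out}$, where $\Delta^{\rm in}$ consists of the entries on pairs of inliers. By (F1), on $Q\times Q$ we have $D^Y=s\one^\top+\one s^\top-2P$, where $P$ is PSD with diagonal $s$. By \eqref{eq:radius}, both $\sqrt m\,\|s_U\|$ and $\sqrt{|U|}\,\|s\|$ are at most $2\beta$. So (F2) and Cauchy--Schwarz give
\[
\|D^Y_{U\times Q}\|_*\le\sqrt m\,\|s_U\|+\sqrt{|U|}\,\|s\|+2\Bigl(\sum_{u\in U}s_u\sum_{v\in Q}s_v\Bigr)^{1/2}\le8\beta .
\]
The distances of the points $x_u$ from their centroid also satisfy \eqref{eq:radius}, so the same bound holds for $D^X$. The matrix $\Delta^{\rm out}$ consists of $\Delta_{U\times Q}$ and the transpose of a submatrix of it. Therefore
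\begin{equation}\label{eq:out}
\|\Delta^{\rm out}\|_*\le32\beta .
\end{equation}

\emph{Step 2: the numbers $\alpha_u$.} Take $\alpha'_u$ from Lemma~\ref{lem:block}(b) and set $\alpha^Q_u=4\alpha'_u/r_j^2+16b_u^2$. By \eqref{eq:N}, $\sum_{u\in Q}\alpha^Q_u=O(L^2)\beta_Q^2$. We claim that every pair $u,v\in Q$ of scale $j$ satisfies
\[
\Delta_{uv}^2\le\alpha^Q_u\ell_v+\alpha^Q_v\ell_u .
\]
If both points are inliers, this follows from $|\Delta_{uv}|\le|N_{uv}|/t_{uv}\le2|N_{uv}|/r_j$. Otherwise assume $b_u\ge b_v$, so that $u$ is an outlier. Then \eqref{eq:radius} gives
$|\Delta_{uv}|\le\max\{\rho,s_u+s_v\}\le4b_u/\sqrt m\le4b_u\sqrt{\ell_v}$.

Every pair of scale $j$ lies in a block of $\QQ_j$. So the numbers $\alpha_u=Z_u\sum_{Q\ni u}\alpha^Q_u$ satisfy the first condition in \eqref{eq:witness}. By \eqref{eq:overlap}, their sum is $O(dK^2L^2)\|\Delta\|^2=O(dL^6)\|\Delta\|^2$.

\emph{Step 3: the decomposition.} Let $S=D^Y+D^X$, $\lambda_0=0$, and $\lambda_j=(\ln n)/r_j$ for $j\ge1$. With exponentials taken entrywise, define
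\[
\Delta^{(j)}=\Delta\circ\bigl(e^{-\lambda_{j-1}S}-e^{-\lambda_jS}\bigr).
\]
For $Q\in\QQ_j$, let $M^Q$ be the restriction of $\Delta^{(j)}$ to the rows whose home in $\QQ_j$ is $Q$ and to the columns in $Q$. Put $M^0=\Delta-\sum_QM^Q$.

Suppose that $(u,v)$ has scale $i$. The entry $\Delta^{(j)}_{uv}$ appears in $\sum_QM^Q$ exactly once if $j\le i$, and at most once if $j>i$. The multipliers of $\Delta_{uv}$ are nonnegative and telescope. Hence
$|M^0_{uv}|\le|\Delta_{uv}|e^{-\lambda_iS_{uv}}\le|\Delta_{uv}|/\sqrt n$, and so $n\|M^0\|^2\le\|\Delta\|^2$.

By (F1) and (F2), $e^{-\lambda S}$ is PSD with unit diagonal for every $\lambda\geq0$. On pairs of inliers of $Q$ we have $\Delta\circ S=N$, and therefore
\[
\Delta^{(j)}=N\circ\int_{\lambda_{j-1}}^{\lambda_j}e^{-\lambda S}\,d\lambda\qquad\text{on these pairs.}
\]
The integral is PSD, with diagonal at most $\lambda_j$. Applying (F2) to this part and to the part coming from $\Delta^{\rm out}$, we get
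\[
\|M^Q\|_*\le\|\Delta^{(j)}_{Q\times Q}\|_*\le\lambda_j\|N\|_*+2\|\Delta^{\rm out}\|_*
\le\bigl(16\lambda_j\rho_j\sqrt{d+1}+64\bigr)\beta_Q .
\]
The last step used Lemma~\ref{lem:block}(a), \eqref{eq:N} and \eqref{eq:out}. Since $\lambda_j\rho_j=O(L^2)$, \eqref{eq:overlap} gives $\sum_Q\|M^Q\|_*^2=O(dL^6)\|\Delta\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:srra}]
Let $\Gamma=\sqrt{G/\kappa}$. Part (i) is Lemma~\ref{lem:structure}. For (ii), let $q$ be a large constant times $\kappa L^2/\eta^2$, rounded up, so that $q=O(dL^8/\eta^2)$. If $q\le n$, apply Lemma~\ref{lem:sampling}. Otherwise query all pairs and let $F=E$.
\end{proof}

We can now settle the last sentence of Theorem~\ref{thm:main}. For squared distances, take $\QQ=\{V\}$. Then $\Delta$ is the matrix $N$ of Lemma~\ref{lem:block}, which directly gives $G(\Delta)=O(d)\|\Delta\|^2$. Lemma~\ref{lem:sampling} is unchanged, and admissibility is not needed. In Figure~\ref{fig:alg}, replace the cone of pseudometrics by the convex cone of squared Euclidean distance matrices. Concatenation now changes each entry by $\delta^2\le\delta$, and the analysis of Section~\ref{sec:method} applies as written.

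\section{Lower Bounds}\label{sec:lower}

We begin with the simpler part of Theorem~\ref{thm:lower}. In particular, it rules out uniform sampling.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Choose a pair $\{u,v\}$ uniformly at random. On a line, place $u$ at $1/2$, place $v$ at $\pm1/2$ with a random sign, and place all other points at $0$. Let $D$ be the distance matrix, so that $\OPT=0$. Only the label $D_{uv}\in\{0,1\}$ depends on the sign, and every embedding has cost at least $1/2$ for one of the two signs. With $T$ nonadaptive queries, the success probability is thus at most $\frac12+T/(2\binom n2)$.
\end{proof}

For the adaptive bound we start from the uniform metric, which has many nearly optimal embeddings, and perturb it in favor of a random one. In the rest of this section we double all lengths and sum costs over unordered pairs. Labels then lie in $[0,2]$, and a successful output has cost at most $(1+\eps)\OPT+1$.

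Let $\cost_0(Y)=\sum_{\{u,v\}}(\|y_u-y_v\|-1)^2$, and let $\OPT_0$ be its minimum over $\XX_d$. Sending the points to random vertices of a regular simplex shows that $\OPT_0\le\binom n2/(d+1)$. The next lemma uses the nonnegativity of the energy distance, as \citet{DK} do in their study of the same instance.

\begin{lem}\label{lem:measure}
Let $n\ge\max\{100,d\}$. There is a random vector $y=R\omega$, where $\omega$ is uniform on the unit sphere of $\R^d$ and $R\ge0$ is independent of $\omega$, with the following properties. Let $y'=R'\omega'$ be an independent copy, let $s,s'\in\{\pm1\}^d$ be the coordinatewise signs of $\omega,\omega'$, and let $z=\langle s,s'\rangle/\sqrt d$. Then, for an absolute constant $c_0>0$,
\[
\Ex(\|y-y'\|-1)^2\le\frac{2\OPT_0+n}{n^2}\le\min\{0.51,\,2/d\},\qquad
\Ex\bigl[(1-\|y-y'\|)z\bigr]\ge\frac{c_0}{\sqrt d}.
\]
\end{lem}
\begin{proof}
Center a minimizer of $\cost_0$ at the origin. For its empirical distribution, $\Ex(\|y-y'\|-1)^2=(2\OPT_0+n)/n^2$. For any centered distribution this expectation equals $2\Ex\|y\|^2+1-2\Ex\|y-y'\|$. By (F1), $\Ex\|y-y'\|$ is a concave function of the distribution. Averaging over the orthogonal group therefore does not increase the expectation. The averaged distribution has the required form and satisfies the first claim.

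If $R,R'\le1/8$ then $(\|y-y'\|-1)^2\ge9/16$. Hence $\Pr[R\le1/8]^2\le0.51\cdot16/9<0.91$, and $\Ex\min\{R,R'\}$ is at least a positive absolute constant.

Condition on everything except the sign of $\omega_i$. Changing $s_is'_i$ from $1$ to $-1$ increases $\|y-y'\|^2$ by $4|y_i||y'_i|$. Both distances are at most $R+R'$. With the convention $0/0=0$, this gives
\[
-\Ex\bigl[\|y-y'\|s_is'_i\bigr]\ge\Ex\frac{|y_i||y'_i|}{R+R'}\ge\frac12\,\Ex\min\{R,R'\}\,(\Ex|\omega_1|)^2 .
\]
Now sum over $i$, and use $(\Ex|\omega_1|)^2\ge2/(\pi d)$ and $\Ex z=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Put $\eta=80\eps/c_0$. Let $b$ be a large absolute constant, and take $\eps_0$ small enough that $\eta b\le1$. The constant $C_0$ is chosen last.

\emph{The instance.} Draw $y_u$, $u\in V$, independently as in Lemma~\ref{lem:measure}, with sign vectors $s_u$. Call this embedding $Y$. Split $V$ into sets $A,B$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $S_A,S_B$ be the matrices of their sign vectors, which have independent uniform entries. Put $z=S_AS_B^\top/\sqrt d$, and let $g$ be $z$ with its entries clipped to $[-b,b]$. Then
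\begin{equation}\label{eq:clip}
\Ex(g_{uv}-z_{uv})^2\le\Ex z_{uv}^4/b^2\le3/b^2 .
\end{equation}
Given $Y$, draw independent signs $\xi_{uv}$ of mean $-\eta g_{uv}$ for $(u,v)\in A\times B$, and set $D_{uv}=1+\xi_{uv}/\sqrt d$. All other pairs get label $1$. For an embedding $Y'$, let $\Delta(Y')$ be the $A\times B$ matrix with entries $D^{Y'}_{uv}-1$. Then
\begin{equation}\label{eq:planted}
\cost(Y')=\cost_0(Y')-\frac2{\sqrt d}\langle\Delta(Y'),\xi\rangle+\frac{|A||B|}d .
\end{equation}

\emph{A successful output is correlated with $\xi$.} The variable $\cost_0(Y)-\OPT_0$ is nonnegative with mean at most $n/2$. So it is at most $50n$ with probability at least $0.99$.

By Lemma~\ref{lem:measure} and \eqref{eq:clip}, each term $\Delta(Y)_{uv}\xi_{uv}$ has mean at least $\eta(c_0-\sqrt6/b)/\sqrt d\ge40\eps/\sqrt d$, and second moment at most $2/d$. Terms on disjoint pairs are independent. Thus $\langle\Delta(Y),\xi\rangle$ has mean at least $8\eps n^2/\sqrt d$ and variance at most $n^3/d$. By Chebyshev's inequality it is at least $4\eps n^2/\sqrt d$ with probability at least $0.99$.

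On these two events, \eqref{eq:planted} and $50n\le4\eps n^2/d$ give
\[
\OPT\le\OPT_0+|A||B|/d-4\eps n^2/d\le n^2/d .
\]
A successful output $\hat Y$ therefore has $\cost(\hat Y)\le\OPT+2\eps n^2/d$. Since $\cost_0(\hat Y)\ge\OPT_0$, \eqref{eq:planted} implies $\langle\Delta(\hat Y),\xi\rangle\ge\eps n^2/\sqrt d$. Also $\|\Delta(\hat Y)\|\le\sqrt{\cost(\hat Y)}+\sqrt{|A||B|/d}\le2n/\sqrt d$. Let $M=\Delta(\hat Y)/\|\Delta(\hat Y)\|$, with $M=0$ if the denominator vanishes. On the two events, success implies
\begin{equation}\label{eq:correlated}
\langle M,\xi\rangle\ge\eps n/2 .
\end{equation}

\emph{Few queries give little correlation.} Suppose that the algorithm makes at most $T$ queries. Let $\mathcal T$ consist of its random bits, the answers it receives, and $S_B$. Given the past and all sign vectors, a new answer in $A\times B$ is a sign with mean at most $\eta b$ in absolute value. Its divergence from a fair sign is at most $\eta^2b^2$ nats. By the chain rule, the mutual information satisfies $I(S_A;\mathcal T)\le T\eta^2b^2$. Write
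\[
\langle M,\xi\rangle=\langle M,\xi+\eta g\rangle-\eta\langle M,g-z\rangle-\eta\langle M,z\rangle .
\]
We bound the three terms in turn.
\begin{enumerate}
\item The queried entries contribute at most $2\sqrt T$ to the first term. Given $\mathcal T$ and $S_A$, the contribution of the others has mean zero and variance at most $1$. So the term is at most $2\sqrt T+10$ with probability at least $0.99$.
\item By \eqref{eq:clip} and Markov's inequality, $|\langle M,g-z\rangle|\le\|g-z\|\le9n/b$ with probability at least $0.99$.
\item We have $\langle M,z\rangle=\langle MS_B,S_A\rangle/\sqrt d$. Since $d\le n$, the random sign matrix $S_B$ has $\|S_B\|_\op=O(\sqrt n)$ with probability at least $0.99$ \citep[Theorem 4.4.5]{Vershynin}. Then $\|MS_B\|=O(\sqrt n)$.

Write $MS_B=\|MS_B\|\,w$, where $w$ has unit norm and is determined by $\mathcal T$. Every fixed $w_0$ of unit norm satisfies $\Ex\exp(\langle w_0,S_A\rangle^2/4)\le\sqrt2$. The Donsker--Varadhan inequality, used as in \citet{RZ}, gives
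\[
\tfrac14\Ex\langle w,S_A\rangle^2\le I(S_A;\mathcal T)+\ln\sqrt2 .
\]
So $|\langle w,S_A\rangle|=O(\eta b\sqrt T+1)$ with probability at least $0.99$.
\end{enumerate}
Altogether, with probability at least $0.96$,
\[
\langle M,\xi\rangle\le2\sqrt T+10+9\eta n/b+O\bigl(\eta\sqrt{n/d}\,(\eta b\sqrt T+1)\bigr).
\]
Choose $b$ so that also $9\eta/b\le\eps/8$. Suppose that $T\le c_1nd/\eps^2$ for a sufficiently small constant $c_1$, and that $n\ge C_0d/\eps^4$ for a sufficiently large $C_0$. Then the right side is less than $\eps n/2$. By \eqref{eq:correlated}, the algorithm succeeds with probability at most $0.06$ on our random input, a contradiction.
\end{proof}

\section{Conclusions and Future Work}

Up to logarithmic factors, $1/\eps^2$ labels per parameter are necessary and sufficient for fitting a Euclidean embedding within a factor $1+\eps$, however the labels were produced. The preference for small clusters found by Ailon and Begleiter is a case of leverage score sampling, and the pairs can be chosen in polynomial time without knowing which class of embeddings will be fitted.

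Several questions remain. We did not try to reduce the power of $L$, and we do not know whether the dependence on $\gamma$ can be removed. Our lower bound concerns outputs in $\R^d$, so Theorem~\ref{thm:main}(b) alone might be attainable with a better dependence on $\eps$. It would also be useful to have a running time nearly linear in $n$, and tight bounds for the absolute loss.

\end{document}
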